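# Flow with Feedback: Existence of Invertible Closed-Loop Primitives

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline hierarchical reinforcement learning (RL) relabels each logged segment of $c$ steps with a latent skill. Yang et al. (2022) make this relabeling lossless with an invertible flow. However, their analysis concerns primitives that react to the current state, while their flow commits to $c$ actions in advance. We ask whether one primitive can be both reactive and invertible. For states in $\mathbb R^n$ and actions in $\mathbb R^m$, the answer is arithmetic. Such a primitive exists only if $m$ is a multiple of a classical topological invariant $\kappa(n,c)$, and our main result is that it does exist for every sufficiently large multiple. This gives a converse to the Mairhuber–Curtis obstruction: vector-valued Haar spaces exist in every dimension, for every number of points. For $n=c=3$, an explicit formula shows that the exact condition is $12\mid m$. Without invertibility, a lossless continuous encoding needs $\Theta(c(n+m))$ latent dimensions.

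## 1 Introduction

Skill-based offline RL has two components. An encoder maps a segment $(s_i,a_i)_{i=1}^c$ to a latent $z$, and a primitive turns $z$ back into actions. In OPAL (Ajay et al. 2021), the primitive is a feedback law that reads the current state. Yang et al. (2022) observe that it loses part of the policy space. Their method, LPD, uses a bijection between latents and action sequences instead.

This change also removes the feedback. The performance bound of Yang et al. is stated for primitives $\beta(a\mid s,z)$, but LPD reads only the first state of the segment. This raises the following question:

> *Can a primitive react to the current state and still be invertible, and if so, in which state and action dimensions?*

We answer it for every state dimension and skill length, up to finitely many action dimensions. The necessary condition follows from a classical argument. The main work is to show that there is no other obstruction. Topology supplies invertible matrices whose rows depend on all $c$ states, whereas a feedback law sees one state at a time. We show that extra action coordinates can simulate equations that couple the states. Each simulated equation leaves unwanted degrees of freedom, but those left by $N$ equations can be removed using only $o(N)$ of them.

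## 2 Related Work

**Hierarchical learning.** Nachum et al. (2019) bound the loss caused by a restricted low-level policy class. Yang et al. (2022) bring this representation error to the offline setting. We study the existence of the primitives that their analysis calls for.

**Haar spaces.** Scalar Haar spaces of dimension at least two do not exist on $\mathbb R^n$ for $n\ge2$ (Mairhuber 1956; Curtis 1959). Morozov (1976) extends this to $\mathbb R^m$-valued functions with $m$ odd. The closest work is Handel (1979), who relates vector-valued interpolation to uniqueness of best approximation and settles special cases using configuration spaces. Complex polynomials give examples for $n=2$, and Hurwitz–Radon matrices give examples for $c=2$. Quaternionic polynomials fail at any three conjugate points (Lam 1986). We know of no earlier example with $n\ge3$ and $c\ge3$, for any $m$.

**Topological lower bounds.** The bundle obstruction is due to Cohen and Handel (1978) and Handel (1979); see also Blagojević, Lück, and Ziegler (2016). The order of the bundle was studied by S.-W. Yang (1981) and Cohen et al. (1983). Borsuk–Ulam bounds for continuous encoders appear in DeVore, Howard, and Micchelli (1989) and, for set encoders, in Syed, Nambiar, and Siegel (2026).

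## 3 Preliminaries

We consider MDPs with states in $\mathbb R^n$ and actions in $\mathbb R^m$, and deterministic primitives $a=\beta(s,z)$. Throughout, $c\ge2$, and $F(X)$ is the set of $c$-tuples of distinct points of $X$.

**Definition 1 (Invertible feedback primitive).** A continuous map $\beta:\mathbb R^n\times\mathbb R^{cm}\to\mathbb R^m$ with continuous derivative $\partial_z\beta$ is *$c$-invertible* if
$$z\mapsto\big(\beta(s_1,z),\dots,\beta(s_c,z)\big)$$
is a diffeomorphism of $\mathbb R^{cm}$ for every $(s_1,\dots,s_c)\in F(\mathbb R^n)$.

Every segment with distinct states then has a unique label and a flow likelihood. Primitives that are linear in $z$ correspond to *Haar spaces*. These are $cm$-dimensional spaces of continuous maps into $\mathbb R^m$ in which no nonzero member has $c$ zeros.

**Proposition 1.** *Let $\beta$ be $c$-invertible and let $\pi$ be a deterministic stationary policy. Suppose that, from a given start, the first $h$ states visited by $\pi$ lie almost surely in a set of at most $c$ points. Then some latent makes $\beta$ act exactly as $\pi$ for these $h$ steps.*

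This covers all deterministic dynamics with $h=c$. It also covers branching dynamics in which different successors need different actions, which no open-loop sequence can supply.

Let $\xi$ be the vector bundle over unordered $c$-point subsets of $\mathbb R^n$ whose fiber is the space of real functions on the subset. Let $\kappa=\kappa(n,c)$ be the least positive integer for which $\xi^{\oplus\kappa}$ is stably trivial. Put
$$\alpha(n,c)=2^{\varphi(n-1)}\prod_{3\le p\le c,\ p\text{ prime}}p^{\lfloor (n-1)/2\rfloor},$$
where $\varphi(j)$ counts the integers in $[1,j]$ congruent to $0,1,2$ or $4$ modulo $8$. Cohen et al. (1983) prove that $\kappa=\alpha$ if $4\nmid n$, and that $\kappa\in\{\alpha,2\alpha\}$ otherwise.

We also use the Hurwitz–Radon construction. For $b\ge1$ and $u=2^{\varphi(b-1)}$, there is a linear map $\Gamma:\mathbb R^b\to\mathbb R^{u\times u}$ with
$$\langle\Gamma(v)h,\Gamma(v')h\rangle=\langle v,v'\rangle\,|h|^2.\tag{1}$$

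## 4 Theoretical Analysis

The first lemma is the classical obstruction, applied to the Jacobian of the primitive.

**Lemma 1.** *If a $c$-invertible primitive exists, then $\kappa\mid m$.*

For the converse, we first replace continuous trivializations by rational ones. Fix a bounded infinite set $X\subset\mathbb R^{n'}$ and write $\mathbf x=(x_1,\dots,x_c)\in F(X)$. "Symmetric" always refers to permuting the $c$ points. We use the following objects.

- $\mathcal R$ is the ring of functions $p/q$ on $F(X)$, where $p,q$ are symmetric polynomials and $q$ has no zero on $F(X)$.
- $\tau_0=1,\tau_1,\dots$ is a finite list generating the algebra of symmetric polynomials.
- $\omega=(\omega_1,\dots,\omega_b)$ lists the determinants $\det[p_j(x_i)]$ formed from $c$ monomials of degree less than $c$. It is nonzero on $F(X)$.
- $\mathcal P$ is the space of polynomials on $\mathbb R^{n'}$ up to a fixed degree, with an inner product. Determinants identify $\Lambda^c\mathcal P$ with a space of antisymmetric polynomials. We take the degree to be at least $c$ and large enough that every $\tau_j\omega_k$ lies in $\Lambda^c\mathcal P$.
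- $I_{\mathbf x}\subset\mathcal P$ is the subspace vanishing at $x_1,\dots,x_c$. It has codimension $c$.

Call $m'$ *admissible* for $X$ if, for some $j$ and $\nu$, a matrix over $\mathcal R$ maps $I_{\mathbf x}^{m'}\oplus\mathbb R^j$ bijectively onto $\mathbb R^\nu$ for every $\mathbf x$. Powers of subspaces denote direct sums.

**Lemma 2.** *(a) Every $X$ has a positive admissible integer. (b) For some bounded $X$ homeomorphic to $\mathbb R^n$, the integer $\kappa(n,c)$ is admissible.*

The next lemma is the key step. It gives coordinates on many copies of a moving subspace, using a constant map and a correction of vanishing relative cost. For an $M\times M$ matrix $g$, let $K_g$ be the span of its first $r$ columns.

**Lemma 3.** *Fix $2\le r\le M$. There is a finite list of polynomials in $g$ with the following property. For every $\varepsilon>0$ there are integers $N>1/\varepsilon$ and $\rho\ge 0$, a linear map $C:(\mathbb R^M)^N\to\mathbb R^{rN+\rho}$, and a polynomial matrix $Q(g)$ such that:*

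*(a) for every $g\in O(M)$, the map $(v,y)\mapsto Cv+Q(g)y$ is a bijection $K_g^N\oplus\mathbb R^\rho\to\mathbb R^{rN+\rho}$;*

*(b) $Q(g)y$ can be computed from $y$ by constant linear operations and at most $\varepsilon N$ multiplications of a scalar by a listed polynomial.*

This lets us turn rational trivializations into feedback laws.

**Lemma 4.** *If $m'$ is admissible for $X$, there is $m_1\ge1$ such that Haar spaces of polynomial maps $X\to\mathbb R^m$ exist for both $m=m_1$ and $m=m_1+m'$.*

These lemmas give the main result.

**Theorem 1.** *Let $n\ge1$ and $c\ge2$.*

*(a) A $c$-invertible primitive exists only if $\kappa(n,c)\mid m$.*

*(b) For every sufficiently large multiple $m$ of $\kappa(n,c)$, there is a $c$-invertible primitive that is linear in $z$.*

*(c) For infinitely many $m$, the unit ball of $\mathbb R^n$ carries a Haar space of polynomial maps into $\mathbb R^m$.*

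Since $\kappa$ grows exponentially with $n$, it is natural to allow a larger latent and ask only for reconstruction. The next theorem gives the cost.

**Theorem 2.** *Let $n\ge2$. Let $E:F(\mathbb R^n)\times(\mathbb R^m)^c\to\mathbb R^D$ be continuous, and let $\beta:\mathbb R^n\times\mathbb R^D\to\mathbb R^m$ be arbitrary. Some segment with unit-norm actions satisfies $|\beta(s_i,E(\mathbf s,\mathbf a))-a_i|\ge1$ for at least $\lfloor c/2\rfloor-\lfloor D/(n-1)\rfloor$ indices $i$.*

Exact reconstruction also needs $D\ge cm$, by invariance of domain. Storing the whole segment achieves it with $D=c(n+m)$. The optimal size is therefore $\Theta(c(n+m))$, compared with $cm$ for open-loop LPD. All proofs are in the Appendix.

## 5 Method

### 5.1 General Construction

We now describe the construction behind Lemma 4. Let $\ell=\dim\Lambda^{c-1}\mathcal P$, and view $G=\mathcal P\otimes\Lambda^{c-1}\mathcal P$ as a space of polynomial maps into $\mathbb R^\ell$. Let $\mu:G\to\Lambda^c\mathcal P$ be the wedge product, and put
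$$G_{\mathbf x}=I_{\mathbf x}\otimes\Lambda^{c-1}\mathcal P,\qquad K_{\mathbf x}=G_{\mathbf x}\cap\ker\mu.$$
If $f\in G$ vanishes at each $x_i$, then $\mu f$ vanishes at $\mathbf x$. So the constant equation $\mu f=a$, together with $\ell$ action coordinates that output $f$, enforces $a(\mathbf x)=0$. The price is that $f$ is determined only modulo $K_{\mathbf x}$.

We encode computations as linear systems, a standard device (compare Valiant 1979). A *circuit* with input $y$ is a square system $A(\mathbf x)w=B(\mathbf x)y$ whose coefficients are linear combinations of the $\tau_j$, with $A$ invertible on $F(X)$. Its *size* is the number of equations. Its *outputs* are constant linear functions of $(w,y)$. It is *bounded* if $A^{-1}B$ is bounded on $F(X)$.

Let $\Gamma$ and $u$ be as in (1), for the number $b$ of components of $\omega$.

**Lemma 5.**

*(a) If $a\in\Lambda^c\mathcal P$ and $a(\mathbf x)=0$, then $a=\mu f$ for some $f\in G_{\mathbf x}$ with $|f|=|a|$. Moreover, $K_{\mathbf x}$ has dimension*
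$$r_0=\dim G-c\ell-\dim\Lambda^c\mathcal P+1\ge1.\tag{2}$$

*(b) There are a multiple $k\ge2$ of $u$ and an orthogonal matrix $g(\mathbf x)$ over $\mathcal R$, acting on $G^k$, whose first $kr_0$ columns span $K_{\mathbf x}^k$.*

*(c) Multiplication by any element of $\mathcal R$ is computed by a circuit, which is bounded if the element is bounded.*

**Algorithm 1: Construction of a Haar space**

**Input:** $X$ and an admissible $m'$, with its matrix $T$ and integers $j,\nu$.

1. Build a circuit with input $q=(q',q'')\in\mathcal P^{m'}\oplus\mathbb R^j$ and output $o_1=T(\mathbf x)q$.
2. Apply Lemma 3 with $r=kr_0$ and $M=k\dim G$. Build a bounded circuit with input $y\in\mathbb R^\rho$ and output $o_2=Q(g(\mathbf x))y$. Choose $\varepsilon$ so that the two circuits have total size at most $kN$.
3. Add new unknowns with equations $w_t=0$ until there are exactly $kN$ equations in $w\in\mathbb R^{kN}$.
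4. Multiply each group of $u$ equations by $\Gamma(\omega(\mathbf x))$. Write the result as $a_t(q,y,w)(\mathbf x)=0$ for $t\le kN$, where each $a_t$ is a constant linear map into $\Lambda^c\mathcal P$.
5. For a large constant $\lambda$, let $V$ be the space of all $(q,y,w,f)$, with $f\in G^{kN}$, satisfying the constant equations
$$\mu f_t=a_t(q,y,w),\qquad o_1=0,\qquad Cf+\lambda o_2=0.\tag{3}$$

**Output:** the latent space $V$ and the decoder $x\mapsto(q'(x),f_1(x),\dots,f_{kN}(x))$.

### 5.2 Explicit Primitives

In several cases no largeness assumption is needed.

**Proposition 2.** *If $n\le2$, or $c=2$, or $n=c=3$, then a $c$-invertible primitive exists if and only if $\alpha(n,c)\mid m$.*

The new case is $n=c=3$, where $\alpha=12$. Its primitive is a conformal Killing field with quaternion coefficients:
$$\beta(s,z)=a+\delta s+\theta\times s+2(b\cdot s)s-|s|^2b\ \in\mathbb H^3=\mathbb R^{12}.\tag{4}$$
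Here $a,\theta,b\in\mathbb H^3$ and $\delta\in\mathbb H$. The latent $z=(a,\delta,\theta,b)$ ranges over the $36$-dimensional real space defined by
$$\mathbf i\,(a+b+\theta)_1+\mathbf j\,(a+b+\theta)_2+\mathbf k\,(a+b+\theta)_3=0.\tag{5}$$

| | $c=2$ | $c=3$ | $c=4$ | $c=5$ |
|---|---|---|---|---|
| $n=2$ | **2** | **2** | **2** | **2** |
| $n=3$ | **4** | **12** | 12 | 60 |
| $n=5$ | **8** | 72 | 72 | 1800 |

*Table 1: Values of $\kappa(n,c)$. For bold entries, every multiple is attained. For the others, every large multiple is attained.*

Thus some skill length $c\ge2$ is possible exactly when $2^{\varphi(n-1)}\mid m$. All skill lengths are possible exactly when $n=1$, or when $n=2$ and $m$ is even. For $n\ge3$, every prime up to $c$ must divide $m$, so $c=O(\log m)$.

## 6 Conclusion

Feedback and invertibility are compatible in every state dimension and for every skill length. For large action spaces, one divisibility condition decides existence. The condition fails whenever $n>m$, and for $n\gg m$ a lossless feedback code must be about as large as the segment itself.

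Our threshold in Theorem 1(b) is very large, and the primitives it gives are only continuous in the state. We do not know whether $m=\kappa(n,c)$ is always attained. The case $n=3$, $c=4$, $m=12$ is open.

## A Regular Families

Call a family of subspaces $W_{\mathbf x}$ of constant dimension *regular* if its orthogonal projector has entries in $\mathcal R$. The image of this projector is a projective $\mathcal R$-module. Write $\langle W\rangle=[W]-\dim W\in K_0(\mathcal R)$.

Let $A$ be a matrix over $\mathcal R$ of constant rank. The characteristic polynomial of $A^\top A$ has the form $t^j\chi(t)$, with $\chi(0)$ nowhere zero. The projector onto $\ker A$ is $P=\chi(A^\top A)/\chi(0)$, and the pseudoinverse of $A$ is $(A^\top A+P)^{-1}A^\top$. Both have entries in $\mathcal R$. Hence kernels and images are regular, pointwise isomorphisms over $\mathcal R$ are module isomorphisms, and $\langle\cdot\rangle$ is additive on pointwise exact sequences.

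We use two published facts about commutative rings.

- **(K1)** An element of $K_0$ with rank zero at every prime is nilpotent (Weibel 2013, §II.4). This applies to $\langle W\rangle$, since the projector has constant trace $\dim W$ and $\mathcal R$ is a real algebra.
- **(K2)** All sufficiently large direct powers of a finitely generated stably free module are free (Lam 1976).

Let $e(x)\in\mathcal P$ represent evaluation at $x$. The family $\Xi=I^\perp$ has basis $e(x_1),\dots,e(x_c)$. It is regular, being the image of $\sum_ie(x_i)e(x_i)^\top$. If $m'\langle\Xi\rangle=0$, then $I^{m'}$ is stably free, so $m'$ is admissible.

## B Missing Proofs

### B.1 Proof of Proposition 1

Enlarge the set to exactly $c$ points, and choose $z$ so that $\beta(\cdot,z)=\pi$ on it. By induction on time, the two laws generate the same trajectory distribution. ∎

### B.2 Proof of Lemma 1

The matrix with row blocks $\partial_z\beta(s_i,0)$ is continuous and invertible on $F(\mathbb R^n)$. Permuting the states permutes its blocks. It therefore trivializes $\xi^{\oplus m}$. ∎

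### B.3 Proof of Lemma 2

(a) We use a transfer argument. For a permutation $\sigma$, put $e_\sigma=e(x_{\sigma(1)})\otimes\dots\otimes e(x_{\sigma(c)})$. These vectors form a basis of the regular family $W=\operatorname{im}\sum_\sigma e_\sigma e_\sigma^\top$. The map
$$(v_1,\dots,v_c)\mapsto\sum_{i,\sigma}\langle e_\sigma,v_i\rangle\;e(x_{\sigma(i)})\otimes e_\sigma$$
has symmetric polynomial entries and is a pointwise isomorphism $W^c\to\Xi\otimes W$. Hence $\langle\Xi\rangle(c!+\langle W\rangle)=0$. By (K1), for large $j$,
$$(c!)^j\langle\Xi\rangle=(-\langle W\rangle)^j\langle\Xi\rangle=0.$$

(b) Assouad (1983) gives a map $\psi$ from $\mathbb R^n$ to a Euclidean space, and a constant $A$, with
$$A^{-1}|s-t|\le|\psi(s)-\psi(t)|^2\le A|s-t|.$$
Let $X=\{(s,\psi(s)):|s|<1\}$. For $\mathbf x\in F(X)$ and $i\ne l$, put
$$d_{il}=\frac{s_i-s_l}{|\psi(s_i)-\psi(s_l)|^2}.$$
These vectors have norms in $[A^{-1},A]$. Let $\Omega$ be the closure of the set of all tuples $d=(d_{il})$. It is compact, and $\varrho_i(d)=\sum_{l\ne i}d_{il}/|d_{il}|$ is continuous on it.

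Since $\langle v/|v|-v'/|v'|,\,v-v'\rangle\ge0$ for nonzero $v,v'$, we have
$$\langle\varrho_i-\varrho_l,\,s_i-s_l\rangle\ge2|s_i-s_l|.$$
So $|\varrho_i-\varrho_l|\ge2$, and this persists on all of $\Omega$. Thus $\varrho:\Omega\to F(\mathbb R^n)$ is continuous and equivariant.

By the definition of $\kappa$, there is a continuous map $T_0:F(\mathbb R^n)\to GL(c\kappa+j)$ such that permuting the points permutes the first $c$ blocks of $\kappa$ rows. Approximate $T_0\circ\varrho$ uniformly on $\Omega$ by a polynomial matrix, and average over permutations. This gives an equivariant polynomial matrix $T_1(d)$ that is invertible on $\Omega$.

Follow $T_1(d(\mathbf x))$ by the map $(h_1,\dots,h_c,h')\mapsto(\sum_ie(x_i)\otimes h_i,\,h')$. The result is a pointwise isomorphism onto $\Xi^\kappa\oplus\mathbb R^j$. Its entries are symmetric, with a power of $\prod_{i<l}|\psi(s_i)-\psi(s_l)|^2$ as denominator. The $\psi(s_i)$ are coordinates of the $x_i$, so these entries lie in $\mathcal R$. Hence $\kappa\langle\Xi\rangle=0$. ∎

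### B.4 Proof of Lemma 3

Let $\zeta$ be an $(r-1)\times M$ matrix of indeterminates, with rows $\zeta_i$. Let $S_d$ be the space of forms of degree $d\ge r$ in its entries. The dimension $n_d$ of $S_d$ is a polynomial in $d$. Put $Y=S_{d+1}^{\,r-1}$, and define
$$C_1:\mathbb R^M\otimes S_d\to Y,\qquad v(\zeta)\mapsto\zeta\,v(\zeta).$$

**The kernel.** For $\pi\in\Lambda^r\mathbb R^M$, define $\Delta_\pi(\zeta)\in\mathbb R^M$ by
$$\langle\eta,\Delta_\pi\rangle=\langle\eta\wedge\zeta_1\wedge\dots\wedge\zeta_{r-1},\pi\rangle\quad\text{for all }\eta\in\mathbb R^M.$$
It is linear in $\pi$. Let $g$ be invertible, let $g_r$ consist of its first $r$ columns, and let $\pi$ be their wedge product.

The entries of the $(r-1)\times r$ matrix $\zeta g_r$ are independent linear forms. Over the field of rational functions, its kernel is spanned by its vector of signed maximal minors. These minors are irreducible and pairwise non-proportional, so every polynomial kernel vector is a polynomial multiple of that vector. (This is the Hilbert–Burch complex.) By Cauchy–Binet, $g_r$ maps that vector to $\Delta_\pi\neq0$. Therefore
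$$\ker C_1\cap(K_g\otimes S_d)=\Delta_\pi\,S_{d-r+1}.\tag{6}$$
It follows that $Y_g=C_1(K_g\otimes S_d)$ has codimension
$$\rho_0=(r-1)n_{d+1}-r\,n_d+n_{d-r+1}=O(n_d/d^2)\tag{7}$$
in $Y$. The estimate holds because the Taylor terms of orders zero and one cancel.

**Removing the kernel.** Take $\Gamma'$ as in (1) for the space $\Lambda^r\mathbb R^M$, acting on $U=\mathbb R^{u'}$. Let $(\epsilon_J)$ be an orthonormal basis of $\Lambda^r\mathbb R^M$. Define a constant map $C_2:\mathbb R^M\otimes S_d\otimes U\to(S_{d-r+1}\otimes U)^*$ by
$$(C_2v)(h')=\mathbb E\sum_J\big\langle\Gamma'(\epsilon_J)\,(\Delta_{\epsilon_J}\cdot v)(\zeta),\ h'(\zeta)\big\rangle.$$
Here $\zeta$ is standard Gaussian, and the dot contracts the $\mathbb R^M$ factors.

Let $v=\Delta_\pi\otimes h$ with $0\ne h\in S_{d-r+1}\otimes U$, and take $h'=\Gamma'(\pi)h$. By (1) and the linearity of $\Delta_\pi$ in $\pi$,
$$(C_2v)(h')=\mathbb E\sum_J\langle\epsilon_J,\pi\rangle\langle\Delta_{\epsilon_J},\Delta_\pi\rangle|h|^2=\mathbb E\,|\Delta_\pi|^2|h|^2>0.\tag{8}$$

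**The cokernel.** Let matrices act on $Y$ by $(\sigma(g)f)(\zeta)=f(\zeta g)$. Then $\sigma(gg')=\sigma(g)\sigma(g')$, and $Y_g=\sigma(g)Y_{\rm Id}$ for invertible $g$. For the Fischer inner product $\langle f,f'\rangle=\sum_i f_i(\partial)f_i'$, we also have $\sigma(g)^\top=\sigma(g^\top)$.

Let $\Pi$ be the orthogonal projector onto $H=Y_{\rm Id}^\perp$, and put $\bar\sigma(g)=\Pi\sigma(g)|_H$. This is a $\rho_0\times\rho_0$ polynomial matrix of degree at most $d+1$, and $\bar\sigma(g^\top)=\bar\sigma(g)^\top$.

If $p$ is invertible and upper triangular, then $K_p=K_{\rm Id}$. So $\sigma(p)$ preserves $Y_{\rm Id}$, and $\sigma(p^\top)$ preserves $H$. Consequently
$$\bar\sigma(pg)=\bar\sigma(p)\bar\sigma(g),\qquad\bar\sigma(gp^\top)=\bar\sigma(g)\bar\sigma(p^\top).\tag{9}$$
In particular, $\bar\sigma$ takes invertible triangular matrices to invertible matrices.

Suppose all trailing principal minors of a matrix $a$ are nonzero. Gaussian elimination writes $a$ as a product of an upper unitriangular, a diagonal, and a lower unitriangular matrix. Splitting these factors gives
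$$a=\prod_{i=1}^{M^2}E_i\big(p_i(a)/\vartheta(a)\big).$$
Here $E_i(t)$ is the identity with one fixed entry replaced by $t$, the $p_i$ are polynomials, and $\vartheta$ is a positive even power of the product of the trailing minors. None of these depends on $d$. Define the polynomial matrix
$$\hat\sigma(a)=\prod_{i=1}^{M^2}\vartheta^{d+1}\,\bar\sigma\big(E_i(p_i/\vartheta)\big).\tag{10}$$
By (9), where $\vartheta(a)\ne0$ it is invertible and equals $\vartheta(a)^{M^2(d+1)}\bar\sigma(a)$. This equality is a polynomial identity, so it holds for all $a$.

Summing over permutation matrices $P$, put
$$Q_0(g)=\sum_P\sigma(P)\,\hat\sigma(P^\top g):H\to Y.$$
For orthogonal $g$, the map $\Pi\sigma(g^\top)$ annihilates $Y_g$, while
$$\Pi\sigma(g^\top)Q_0(g)=\sum_P\vartheta(P^\top g)^{M^2(d+1)}\;\bar\sigma(P^\top g)^\top\bar\sigma(P^\top g).\tag{11}$$
Every term is positive semidefinite. Row pivoting gives some $P$ with $\vartheta(P^\top g)>0$, and that term is positive definite. So (11) is invertible.

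**Part (a).** Set $N=u'n_d$, $\rho=u'\rho_0$, $C=(C_1\otimes{\rm Id}_U,\ C_2)$ and $Q=(Q_0\otimes{\rm Id}_U,\ 0)$. By (7), the target has dimension $rN+\rho$. Suppose $Cv+Q(g)y=0$ with $v\in K_g^N$. Applying $\Pi\sigma(g^\top)$ to the first component gives $y=0$. Then (6) and (8) give $v=0$. The map is injective, hence bijective.

**Part (b).** The list consists of the polynomials $p_i(P^\top g)$ and $\vartheta(P^\top g)$. Each factor in (10) has the form $\sum_{t=0}^{d+1}A_t\,p_i^t\,\vartheta^{d+1-t}$, with constant matrices $A_t$. Horner's rule applies it to a vector $y$:
$$y_0=y,\quad z_0=A_{d+1}y,\qquad y_{t+1}=\vartheta y_t,\quad z_{t+1}=p_iz_t+A_{d-t}y_{t+1}\quad(0\le t\le d).$$
The result is $z_{d+1}$, at a cost of $2(d+1)\rho_0$ multiplications. The total for $Q$ is $2\,M!\,M^2(d+1)\rho_0u'$, which is $O(N/d)$ by (7). Take $d$ large. ∎

### B.5 Proof of Lemma 5

(a) Choose an orthonormal basis $p_1,p_2,\dots$ of $\mathcal P$ in which the $p_i$ with $i>c$ span $I_{\mathbf x}$. Among the basis wedges of $\Lambda^c\mathcal P$, only $p_1\wedge\dots\wedge p_c$ is nonzero at $\mathbf x$. So $a$ is a combination of the others. Lift each of these to $\pm p_i\otimes(\text{wedge of the remaining factors})$, where $i>c$ is its largest index. The lifts are orthonormal and lie in $G_{\mathbf x}$, which proves the first claim.

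Thus $\mu(G_{\mathbf x})$ is a hyperplane, and the formula in (2) follows. For $0\ne p\in I_{\mathbf x}$, there is a nonzero tensor $p\otimes(p\wedge\cdots)$ in $K_{\mathbf x}$, so $r_0\ge1$.

(b) The families $K$ and $L=\mu(G_{\mathbf x})^\perp$ are regular. The line $L$ is spanned by $\epsilon=e(x_1)\wedge\dots\wedge e(x_c)$. Both $\epsilon$ and $\omega$ are antisymmetric, so the map $h\mapsto\epsilon\otimes\Gamma(\omega)h$ has symmetric entries. It is an isomorphism $\mathbb R^u\to L^u$, and hence $u\langle L\rangle=0$.

The exact sequence $0\to K\to I^\ell\to L^\perp\to0$ gives $\langle K\rangle=\langle L\rangle-\ell\langle\Xi\rangle$. This is torsion by B.3(a), and so is $\langle K^\perp\rangle=-\langle K\rangle$. By (K2), both $K^{k_1}$ and $(K^\perp)^{k_1}$ are free for some multiple $k_1\ge2$ of $u$.

Apply Gram–Schmidt, without normalization, to bases of these modules. This gives orthogonal, nowhere zero vectors $t_i$ over $\mathcal R$ that span $G^{k_1}$, and the first $k_1r_0$ of them span $K^{k_1}$. Take $\Gamma''$ as in (1) for $G^{k_1}$, acting on $\mathbb R^{u''}$ with orthonormal basis $(h_l)$. The vectors
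$$|t_i|^{-2}\;t_i\otimes\Gamma''(t_i)h_l$$
have entries in $\mathcal R$ and form the required orthonormal basis, with $k=k_1u''$.

(c) Feeding outputs of one circuit into another gives a block triangular system. This is again a circuit, sizes add, and boundedness is preserved. The equation $w=\tau_jy$ is a bounded circuit, because $X$ is bounded. Chaining such circuits handles every symmetric polynomial.

For $p/q$, introduce an unknown $w_0$, take circuits for $py$ and $qw_0$, and add one equation making their outputs equal. This system is square and has a unique solution, with $w_0=(p/q)y$. It is bounded if $p/q$ is. ∎

### B.6 Proof of Lemma 4

**Algorithm 1 is well defined.** The listed polynomials of Lemma 3, evaluated at the orthogonal matrix $g(\mathbf x)$, are bounded elements of $\mathcal R$. By Lemma 5(c), each has a bounded circuit of size at most some $b_0$ independent of $\varepsilon$. The second circuit thus has size at most $b_0\varepsilon N$. The first has fixed size, and $N>1/\varepsilon$. So Step 2 is possible.

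In Step 4, $\Gamma(\omega(\mathbf x))$ is invertible, so the new equations are equivalent to the old ones. Their coefficients are linear combinations of products of a $\tau_j$ and a component of $\omega$, and these lie in $\Lambda^c\mathcal P$.

**Dimension.** The tuple $(q,y,w,f)$ has
$$m'\dim\mathcal P+j+\rho+kN+kN\dim G$$
coordinates. System (3) has
$$kN\dim\Lambda^c\mathcal P+\nu+kr_0N+\rho$$
equations, where $\nu=m'(\dim\mathcal P-c)+j$. By (2), $\dim V\ge cm$, where $m=m'+kN\ell$ is the number of decoder outputs.

**Injectivity.** Suppose the decoder of $(q,y,w,f)\in V$ vanishes at all points of some $\mathbf x\in F(X)$. Then $q'\in I_{\mathbf x}^{m'}$ and $f_t\in G_{\mathbf x}$. Each $a_t=\mu f_t$ therefore vanishes at $\mathbf x$, so the circuit equations hold there.

It follows that $T(\mathbf x)q=o_1=0$, and so $q=0$. The unknowns of the first circuit then vanish, as do the padding unknowns. The second circuit is bounded, so $|w|\le B_1|y|$. Here and below, the constants $B_i$ are independent of $\mathbf x$ and $\lambda$.

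By Lemma 5(a), there is $f^0\in G_{\mathbf x}^{kN}$ with $\mu f_t^0=a_t$ and $|f^0|\le B_2|y|$. Then $f-f^0\in K_{\mathbf x}^{kN}=K_{g(\mathbf x)}^N$. The last equation of (3) becomes
$$C(f-f^0)+Q(g(\mathbf x))(\lambda y)=-Cf^0.$$
The bijections of Lemma 3(a) have uniformly bounded inverses, because $O(M)$ is compact. Hence $\lambda|y|\le B_3|y|$. Choosing $\lambda>B_3$ forces $y=0$. Then $w=0$ and $f^0=0$, and Lemma 3(a) gives $f=0$.

So evaluation at any $\mathbf x$ maps $V$ injectively into $\mathbb R^{cm}$. By the dimension bound it is bijective, and the decoders form a Haar space.

Finally, omit the first circuit and the variable $q$, keeping the same $k$ and $N$. The same proof gives a Haar space with $m_1=kN\ell$ outputs. ∎

### B.7 Proof of Theorem 1

Part (a) is Lemma 1.

For (b), take $X$ from Lemma 2(b), apply Lemma 4, and compose with a homeomorphism $\mathbb R^n\to X$. This gives linear $c$-invertible primitives with $m_1$ and $m_1+\kappa$ outputs. By (a), $m_1=t\kappa$ for some integer $t$. Direct sums of $c$-invertible primitives are $c$-invertible. Every integer at least $t^2$ is a nonnegative integer combination of $t$ and $t+1$, so every multiple of $\kappa$ from $t^2\kappa$ onward occurs.

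For (c), apply Lemmas 2(a) and 4 to the unit ball, and take direct sums. ∎

### B.8 Proof of Theorem 2

Put $k=\lfloor c/2\rfloor$ and $q=\lfloor D/(n-1)\rfloor$. We may assume $q<k$. Let $b=(b_0,\dots,b_q)$ range over the unit sphere of $(\mathbb R^{n-1})^{q+1}$, which has dimension at least $D$.

For $l=1,\dots,k$, put $v_l=\sum_tl^tb_t$. At most $q$ of these vectors vanish. By compactness, there is $\delta>0$ such that at least $k-q$ of them always have norm at least $\delta$. Define
$$\bar v_l=\frac{v_l}{\max(\delta,|v_l|)},\qquad u_l(b)=\Big(\bar v_l,\sqrt{1-|\bar v_l|^2}\Big)\in\mathbb R^n.$$
Fix a unit action $a$. Form the segment with actions $\pm a$ at the states $(3l,0,\dots,0)\pm u_l(b)$. If $c$ is odd, add the state $0$ with action $a$.

By the Borsuk–Ulam theorem, the segments of some $b$ and $-b$ have the same code. For at least $k-q$ values of $l$ we have $u_l(-b)=-u_l(b)$. So the two segments share $2(k-q)$ states at which their actions are opposite. At each such state, the decoded action is at distance at least $1$ from $a$ or from $-a$. One of the two segments thus has at least $k-q$ errors. ∎

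### B.9 Proof of Proposition 2

Necessity follows from Lemma 1 and $\alpha\mid\kappa$. By taking direct sums, it suffices to treat $m=\alpha$. For $n=1$ and $n=2$, use real and complex polynomials of degree less than $c$. For $c=2$, use $\beta(s,z)=z_0+\Gamma(s)z_1$, with $\Gamma$ as in (1) for $\mathbb R^n$.

For $n=c=3$, first consider the fields (4) with real coefficients and no constraint. This space is invariant under rigid motions. So we may place three given points in the plane $s_3=0$, either on the $s_1$-axis or on a circle $|s|=R$.

On this plane, put $w=s_1+is_2$. The first two components of the field form the complex polynomial
$$(a_1+ia_2)+(\delta+i\theta_3)w+(b_1-ib_2)w^2.$$
It has three zeros only if all its coefficients vanish. The third component is $a_3+\theta_1s_2-\theta_2s_1-b_3|s|^2$. It has three zeros on the axis exactly when $a_3=\theta_2=b_3=0$. It has three zeros on the circle exactly when $\theta_1=\theta_2=0$ and $a_3=R^2b_3$.

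Hence the real fields vanishing at three given points form a line. In the original coordinates, a generator has one of two forms.

- It is $\theta\times(s-p)$ with $\theta\ne0$. Then $b=0$ and $a\perp\theta$, so $a+b+\theta\ne0$.
- It is $2(b\cdot(s-p))(s-p)-(|s-p|^2-R^2)b$ with $b\ne0$. Then $\theta=2p\times b$ and $a=2(b\cdot p)p-(|p|^2-R^2)b$, so $a+b\perp\theta$. If $\theta=0$, then $p$ is parallel to $b$ and $a+b=(1+|p|^2+R^2)b\ne0$. So again $a+b+\theta\ne0$.

A quaternionic field vanishing at the three points is this generator times some $h\in\mathbb H$. Constraint (5) then says that a nonzero quaternion times $h$ is zero, so $h=0$. Evaluation is thus an injective linear map between spaces of dimension $36$, and hence a bijection. ∎
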